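# How many inert inputs can a hierarchical shrinkage Gaussian process tolerate?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Computer simulators often have many inputs, of which only a few matter. The hierarchical shrinkage Gaussian process (HierGP) of Tang, Mak and Dunson is an emulator for such sparse response surfaces. It multiplies cumulative shrinkage weights across inputs in order to favor effect sparsity, hierarchy and heredity. We ask how many inert inputs this construction can absorb, and find a sharp threshold. With $n$ runs, $d$ inputs and shrinkage parameter $\alpha$, the posterior is consistent when the limit of $\alpha d/(n\log n)$ is below $e/2$. When the limit is above $e/2$, posterior draws diverge, even if the true surface is zero. The transition is discontinuous: the number of active effects jumps from $n^{1/2+o(1)}$ to more than $n^e$. Below the threshold, we determine the number of active effects up to logarithmic factors. Once $\alpha d$ exceeds $\sqrt n$ by logarithmic factors, almost all of them are interactions of about $\log(\alpha d)$ inert inputs, none of whose main effects is active.

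## 1 Introduction

An emulator is usually trained before one knows which inputs of the simulator are influential, and the cautious choice is to include them all. The principles of effect sparsity, hierarchy and heredity (Hamada and Wu, 1992) explain why this can work. They say that few effects are active, that these tend to have low order, and that interactions accompany their main effects.

The HierGP (Tang, Mak and Dunson, 2023) expresses these principles through a prior on a basis expansion. Each input receives its own cumulative shrinkage process (Legramanti et al., 2020), and the inclusion probability of an effect is a product over inputs. Tang et al. prove consistency for a fixed number of inputs. The product form, however, lets each additional input multiply the expected model size. It is therefore natural to ask what happens when the response surface stays fixed and inert inputs are added.

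Existing theory does not answer this question. Results for high-dimensional Gaussian processes give sufficient conditions for priors that select or shrink length scales (Yang and Tokdar, 2015; Jiang and Tokdar, 2021; Castillo and Randrianarisoa, 2024). The standard spike-and-slab theory requires the prior on model size to decrease geometrically (Castillo et al., 2015), which fails here. Sparks et al. (2015) give necessary and sufficient conditions for consistency, but for linear models under $g$-priors.

Two earlier observations are closest to ours. Berger et al. (2016) note that models with more terms than observations can dominate a posterior, under priors for which their Bayes factors equal one. Chen and Chen (2008) and Johnson and Rossell (2012) identify $\sqrt n$ candidate predictors as the scale at which ordinary model selection admits false positives.

We show that the HierGP changes from consistent to divergent at $\alpha d=(e/2)\,n\log n$. The constant is the same for all the bases, slabs, noise levels and truncation limits that we consider. We also describe the effects selected below the threshold. To our knowledge, these are the first results on the HierGP in growing dimension. The main technical step is a small-ball bound with the sharp exponent for random sums of interactions whose order grows with $n$.

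Section 2 specifies the model, Section 3 states the results, and Section 4 discusses them. All proofs are in the Appendix.

## 2 Model Specification

We observe $(x_i,y_i)_{i=1}^n$, with $x_i\in[0,1]^d$ and $y_i\mid x_i\sim N(f(x_i),\theta^2)$ independently. For a truncation limit $1\le K\le\infty$, the multivariate HierGP is

$$f(x)=\sum_{k\in S}\lambda_k\phi_k(x),\qquad \phi_k(x)=\prod_{m=1}^d\phi_{k_m}(x_m),$$

where $k\in\mathbb N_0^d$ and $k_m\le K$. Given the weights, each $k$ belongs to the *active set* $S$ independently with probability

$$w_k=\prod_{m=1}^d w_{k_m,m},\qquad w_{j,m}=\prod_{l=1}^j(1-\nu_{l,m}),\qquad \nu_{l,m}\overset{iid}\sim \mathrm{Beta}(1,\alpha).$$

Here $w_{0,m}=1$, so the intercept is always active. Independently of $S$, we take $\lambda_k\sim N(0,\sigma_k^2)$, $\sigma_k^2\overset{iid}\sim\pi$ and $\theta^2\sim IG(a_\theta,b_\theta)$. We call this prior $\Pi$.

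The spike is thus at zero. The slab $\pi$ is common to all effects, as in the sampler and experiments of Tang et al.; their consistency theorems use summable slab scales instead.

We write $\bar k=\{m:k_m>0\}$ for the inputs of effect $k$, and call $|\bar k|$ its *order*.

## 3 Consistency results

We let $n\to\infty$, with $d$ and $\alpha$ depending on $n$, under the following assumptions.

**(A1)** *Data.* The $x_i$ are i.i.d. uniform, and the true noise level $\theta_0>0$ is fixed. The true surface is a fixed finite sum $f_0=\sum_{k\in S_0}\lambda_k^0\phi_k$ in the first $d_0$ inputs, within the truncation limit. Without loss of generality $0\in S_0$.

**(A2)** *Basis.* The functions $\phi_0=1,\phi_1,\dots$ are orthonormal on $[0,1]$. Uniformly in $j$, they satisfy $|\phi_j|\le\sqrt2$, $\int\phi_j^4\le3/2$ and $\mathrm{Leb}\{|\phi_j|\le z\}\le Cz$. This covers the sine, cosine, Fourier and Walsh systems.

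**(A3)** *Slab.* The distribution $\pi$ is a fixed positive point mass, or a fixed $IG(a_\sigma,b_\sigma)$ with $a_\sigma\ge1$.

**(A4)** *Growth.* With $A=\alpha d$, we have $\alpha\le\bar\alpha$ for a constant $\bar\alpha$, and $\log\max(n,d)=O(\log A)$. Moreover,

$$\frac{A}{n\log n}\to\rho\in[0,\infty].$$

The main example is fixed $\alpha$, with $d$ at least a positive power of $n$.

Let $d_H^2=\int(\sqrt{p_{f,\theta}}-\sqrt{p_{f_0,\theta_0}})^2$ be the squared Hellinger distance between the fitted and true densities of $(x,y)$. An event holds *with high posterior probability* if its posterior probability tends to one in probability under the true law $P_0$.

### 3.1 The threshold

**Theorem 1 (Sharp dimension threshold).** *Suppose (A1)–(A4) hold.*

*(a) If $\rho<e/2$, there is a constant $C$ such that, with high posterior probability,*

$$d_H^2\le C\Big(1+\frac{A}{\sqrt n}\Big)\frac{\log^5n}{n}.$$

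*(b) If $\rho>e/2$, then for every fixed $\ell<2\rho$, with high posterior probability,*

$$\int e^{-f(x)^2}dx\le A^{-1/4}\qquad\text{and}\qquad |S|\ge n^\ell.$$

In case (a), the bound is $O(n^{-1/2}\log^6n)$, so $\theta\to\theta_0$ and $f\to f_0$ in measure. In case (b), $|f|\to\infty$ in measure, and $d_H^2$ tends to its largest possible value, 2. The threshold therefore applies to both types of neighborhood that Tang et al. use for random designs.

An informal calculation explains the constant. Let $u$ be the logarithm of $\sum_kw_k$, the expected model size given the weights. In the relevant range, the prior density of $u$ is roughly proportional to $u^A$. The posterior has two ways to explain bounded data.

- It can leave nearly all effects inactive. This has probability about $\exp(-e^u)$, which holds $u$ near $\log n$ and gives weight about $(\log n)^A$.
- It can activate $e^u\gg n$ effects and interpolate. This has likelihood about $e^{-nu/2}$. The best choice is $u=2A/n$, with weight $\{2A/(en)\}^A$.

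The second weight overtakes the first at $A=(e/2)n\log n$, where $e^u=n^e$.

### 3.2 The selected effects

**Theorem 2 (Active effects below the threshold).** *Suppose (A1)–(A4) hold and $\rho<e/2$. Each of the following holds with high posterior probability.*

*(a) For a constant $C$,*

$$\frac{A}{\sqrt n\log^4n}\le |S|\le C\Big(1+\frac A{\sqrt n}\Big)\log n.$$

*(b) Suppose also that $A/(\sqrt n\log^4n)\to\infty$, and fix $\delta>0$. All but a fraction $\delta$ of the nonconstant active effects have order within $(1\pm\delta)\log A$, involve only inert inputs, and share no input with any other active effect.*

In particular, a typical active interaction has no active main effect or lower-order component. For fixed $\alpha$, there is a wide range of dimensions, roughly from $\sqrt n$ to $n\log n$, in which the posterior is consistent while almost all selected effects violate hierarchy and heredity.

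## 4 Conclusion

The tolerance of the HierGP to inert inputs is governed by the product $\alpha d$. This suggests scaling $\alpha$ with the dimension, in the spirit of the multiplicity corrections of Scott and Berger (2010). For instance, let $0<a\le1/2$, let $d\ge n^a$ be polynomial in $n$, and take $\alpha=n^a/d$. Theorems 1 and 2 then give $O(\log n)$ active effects and the parametric Hellinger rate up to logarithms.

Our results are asymptotic, and the proofs do not give useful finite-sample constants. They leave open the critical case $\rho=e/2$, slabs with $a_\sigma<1$, and positive spike variances.

## Appendix A: Technical Proofs

### A.1 Notation and prior estimates

Positive constants $c,C$ do not depend on $n$, and inequalities are asserted for large $n$. Define $t$ by $te^t=A$ and put $\Lambda=e^t$. Then $t\sim\log A$ and $\Lambda/n\to\rho$. Fix $0<\epsilon\le10^{-4}$ and set

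$$\eta=\Lambda^{-\epsilon},\qquad s_0=\eta^2\Lambda,\qquad J_\rho(\ell)=\log\ell-\frac{\ell}{2\rho},$$

$$D_m=\sum_{j\ge1}w_{j,m},\qquad W=\sum_kw_k=\prod_m(1+D_m),$$

$$U=\sum_m\log(1+D_m\wedge\eta),\qquad L=U\wedge t^3.$$

Let $\mathbb P$ be the joint law of parameters and data under the prior. Let $R_n$ be the marginal likelihood divided by the true likelihood. As in Barron (1988), for every event $B$,

$$E_0[R_n\,\Pi(B\mid\text{data})]=\mathbb P(B).\tag{1}$$

Suppose $R_n\ge b_n$ with $P_0$-probability tending to one. Then $\mathbb P(B)=o(b_n)$ implies that $B$ has vanishing posterior probability, and we call $B$ *negligible*. We may first intersect $B$ with any data event whose $P_0$-probability tends to one.

We use a thinned active set. For $j\ge1$, put $w'_{j,m}=w_{j,m}(D_m\wedge\eta)/D_m$. If $U>t^3$, reduce these weights further by a common factor, so that in all cases the products $w'_k$ sum to $e^L$. Keep each $k\in S$ independently with probability $w'_k/w_k$, and call the result $S'$. Since $1-z\le e^{-z}$,

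$$\Pi(S'=F\mid w)\le\exp(|F|-e^L)\prod_{k\in F}w'_k.\tag{2}$$

Write $\widetilde{\mathbb P}(B)=\mathbb E[\exp(-e^U);B]$. For $B$ determined by $w$ and the design, and $s\ge1$, (2) gives

$$\mathbb P(B,\ U\le2t,\ |S'|\le s)\le e^{Cst}\,\widetilde{\mathbb P}(B).\tag{3}$$

We have $D_m=w_{1,m}R$, where $R\ge1$ is independent of $w_{1,m}$ and $ER\le1+\alpha$. Hence $\Pi(D_m\le z)=z^\alpha ER^{-\alpha}$ for $z\le1$. On $(0,1]$, the density of $D_m$ is therefore

$$e^{-\gamma\alpha}z^{\alpha-1}/\Gamma(\alpha),\tag{4}$$

where $\gamma=\gamma(\alpha,K)$ is bounded, by Jensen's inequality. For $K=\infty$ this is the generalized Dickman law (Arratia et al., 2003).

All probabilities will be compared with

$$Z=e^{-\Lambda}(e^{1-\gamma}t/A)^A,\qquad\text{which satisfies}\quad \log(1/Z)\le2At.$$

Let $\mathcal H$ be the event that the $D_m$ of some $\lceil s_0t^2\rceil$ inputs sum to more than $\eta$.

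**Lemma 1.**

*(a) For $1\le u\le2t^3$, $\ \Pi(U\le u)\le Ze^{\Lambda+Cu}(u/t)^A$.*

*(b) The total mass of $\widetilde{\mathbb P}$ is at most $A^CZ$, and $\widetilde{\mathbb P}(\mathcal H\cup\{|U-t|>1\})\le Ze^{-\eta\Lambda/4}$.*

*(c) Fix $\ell\ge1$ and let $u=\ell t$. The event $\mathcal E_u$ that*

$$\max_mD_m\le\eta,\qquad e^{u-2}\le W\le e^{u+C/A},\qquad \min_{k\in S_0}w_k\ge A^{-C}$$

*has prior probability at least $A^{-C}Ze^\Lambda\ell^A$.*

*Proof.* By (4) and the beta integral,

$$E[(1+D_m)^{-\mu};D_m\le\eta]\le e^{-\gamma\alpha}\frac{\Gamma(\mu-\alpha)}{\Gamma(\mu)}\le g(\mu):=e^{-\gamma\alpha}(\mu-\bar\alpha-1)^{-\alpha}.\tag{5}$$

For $\sqrt A\le\mu\le A$, it follows that

$$Ee^{-\mu U}\le\{g(\mu)+e^{-\eta\mu/2}\}^d\le2g(\mu)^d\le 2(e^\gamma\mu)^{-A}e^{CA/\mu}.$$

Markov's inequality with $\mu=A/u$ proves (a).

For (b), use the tangent inequality $e^U\ge\Lambda-A+\Lambda U$ and take $\mu=\Lambda$. This gives the total mass bound. When $|U-t|>1$, the tangent inequality has slack at least $\Lambda/e$. On $\mathcal H$, some $j=\lceil s_0t^2\rceil$ inputs contribute at least $\eta/2$ to $U$. A union bound over these inputs gives

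$$E[e^{-\Lambda U};\mathcal H]\le A^{Cj}e^{-\eta\Lambda/2}g(\Lambda)^d.$$

Since $jt=o(\eta\Lambda)$, (b) follows.

For (c), let $K_0\ge1$ be the smallest bound on the entries of the indices in $S_0$. For $m\le d_0$, require $1-\nu_{j,m}\in[1/(2A),1/A]$ for $j\le K_0$, and $D_m\le C/A$. The last requirement has conditional probability at least $1/2$ by Markov's inequality. Together these requirements have probability at least $A^{-C}$.

For the other inputs, require $\max D_m\le\eta$ and $\sum D_m\in[u-1,u]$. Put $A'=\alpha(d-d_0)$. By (4), this has probability at least

$$\frac{e^{-\gamma A'}\{u^{A'}-(u-1)^{A'}\}}{\Gamma(A'+1)}\,P(\max_mp_m\le\eta/u),\qquad p\sim\mathrm{Dirichlet}(\alpha,\dots,\alpha).$$

The last factor tends to one, because $Ep_m^j\le C_jA^{-j}$ for each fixed $j$. Stirling's formula gives the stated probability. The bounds on $W$ follow from $(1-\eta)D_m\le\log(1+D_m)\le D_m$. ∎

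**Lemma 2.** *Each bound below holds with $P_0$-probability tending to one.*

*(a) For a sequence of integers $0\le s=o(\Lambda)$,*

$$R_n\ge A^{-C}Z\{c\Lambda e^{-\sqrt{\log t}}/(s\sqrt n)\}^s,$$

*where the last factor is one if $s=0$.*

*(b) If $\rho>0$ and $\ell\ge1$ is fixed, then $R_n\ge Z\exp\{A(J_\rho(\ell)-o(1))\}$.*

*Proof.* (a) On $\mathcal E_t$ we have $W\le\Lambda+C$ and $\sum_kw_k^2\le\exp(\sum_mD_m^2)\le2$. Since $1-z\ge e^{-z-z^2}$ for $0\le z\le1/2$, we get $\Pi(S=S_0\mid w)\ge A^{-C}e^{-\Lambda}$. Summing over sets of $s$ additional effects multiplies this by at least

$$(W-|S_0|-s)^s/s!\ge(c\Lambda/s)^s.$$

Require also that $\theta$ and all active coefficients lie within $n^{-1/2}$ of their true values. The resulting event $B$ has $\Pi(B)\ge A^{-C}Z\{c\Lambda/(s\sqrt n)\}^s$.

On $B$, the Kullback–Leibler divergence of the whole sample is at most $C(s+1)$. The expected negative part of the log-likelihood ratio exceeds this divergence by at most one. Jensen's and Markov's inequalities now give $R_n\ge\Pi(B)e^{-(s+1)\sqrt{\log t}}$ with probability tending to one.

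(b) Restrict to $\mathcal E_{\ell t}$ and $\theta\in[1,2]$. Given $S$, the scales and the design, the vector $y$ is centered Gaussian. Its covariance $\Sigma$ satisfies $\Sigma\succeq I$ and $\operatorname{tr}\Sigma/n\le4+\tau$, where

$$\tau=\sum_{k\in S}\sigma_k^2\,n^{-1}\sum_i\phi_k(x_i)^2.$$

Its density is thus at least $\{2\pi(4+\tau)\}^{-n/2}e^{-|y|^2/2}$.

For $0<b<1$, subadditivity and (A3) give $\mathbb E[\tau^b\mid w]\le C_bW$. So, on designs of probability tending to one, $\tau\le e^{\ell t/b^2}$ has conditional prior probability at least $1/2$. Also $|y|^2\le Cn$ with $P_0$-probability tending to one. Hence

$$R_n\ge e^{-Cn}\,\Pi(\mathcal E_{\ell t})\,e^{-n\ell t/(2b^2)}.$$

Use $nt/A\to1/\rho$ and let $b\uparrow1$. ∎

### A.2 Small-ball estimates

For effects $a,b$, write $o_{ab}=|\bar a\cap\bar b|$. For $p\in\{0,7\}$, call a set $G$ of $N$ effects *$p$-regular* if $e^{0.8L}\le N\le e^{2L}$ and there is a set $H$ of inputs such that every $a\in G$ satisfies:

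- **(R1)** $0.9L\le|\bar a|\le1.1L$, $\ |\bar a\cap H|\le p$ and $\sigma_a\ge1/L$.
- **(R2)** $o_{ab}\le L/4$ for all other $b\in G$.
- **(R3)** The sum of $2^{o_{ab}}$ over the other $b\in G$ with $\bar a\cap\bar b\not\subseteq H$ is at most $N/L^2$.

The case $p=0$ gives the sharp small-ball exponent. The case $p=7$ gives a weaker exponent, but such sets are present with higher probability. Put $\beta_0=\eta^{1/2}$ and $\beta_7=\eta^7$.

**Lemma 3.** *Let $L\ge0.9t$ and $e^{0.85L}\le s\le e^{2L}$. Given $w$, the probability that $|S'|=s$ and $S'$ has no $p$-regular subset of size at least $s/4$ is at most*

$$\exp(-e^L)\,(4e^{L+1}\beta_p^{1/2})^s/s!.$$

*Proof.* Consider $s$ i.i.d. effects drawn from $q_k=w'_ke^{-L}$, with independent scales. By (2), it suffices to bound their failure probability by $(16\beta_p)^{s/2}$. Under $q$, inputs are included independently, each with probability at most $\eta$. The mean order lies in $[(1-\eta)L,L]$.

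Fix $H$ with $|H|\le2L^5$ and inspect the draws in turn. Accept $a$ if it satisfies (R1) and if, with $b$ ranging over earlier accepted draws,

$$\max_bo_{ab}\le L/4,\qquad \sum_b2^{o_{ab}}1\{o_{ab}>8\}\le\eta s.$$

By Chernoff's bound and (A3), (R1) fails with probability at most

$$2e^{-L/300}+(\eta|H|)^{p+1}+e^{-cL^2}.$$

For an accepted $b$ we have $P(o_{ab}\ge j)\le(2L\eta)^j$. So the other two conditions fail with probabilities at most $s(2L\eta)^{L/4}$ and $2(4L\eta)^9/\eta$, the latter by Markov's inequality. The total rejection probability is at most $\beta_p$, whatever the past.

More than $s/2$ draws are therefore rejected with probability at most $2^s\beta_p^{s/2}$. There are at most $(d+1)^{2L^5}\le2^s$ choices of $H$. Outside probability $(16\beta_p)^{s/2}$, at least $s/2$ draws are accepted for every $H$.

Now let $H$ consist of the inputs that occur in more than $s/L^4$ draws of order at most $1.1L$. Then $|H|\le2L^5$. Discard each accepted $a$ for which $\sum_{b\ne a}2^{o_{ab}}1\{o_{ab}>8\}>8\eta s$, where $b$ ranges over all accepted draws. These sums total at most $2\eta s^2$, so at most $s/4$ draws are discarded. For the remaining draws, the sum in (R3) is at most

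$$2^8(1.1L)s/L^4+8\eta s\le s/(4L^2).\qquad∎$$

Define $\Psi_\theta(f)=E_{f,\theta}\,e^{-y^2}$, where $x$ is uniform and $\theta\ge0$.

**Lemma 4.** *Suppose $L\ge0.9t$ and $S$ contains a $p$-regular set $G$ of size $N$. For every $\theta\ge0$ and every integer $r\le N/2$,*

$$E[\Psi_\theta(f)^r\mid S,\sigma]\le(CLN^{-\kappa_p})^r,\qquad \kappa_0=\tfrac12,\quad\kappa_7=\tfrac1{56}.$$

The proof exposes design rows one at a time, as is standard for random determinants (Tao and Vu, 2006). It uses the cover-free property of sets with small overlaps (Kautz and Singleton, 1964) and an argument of the Suen–Janson type (Janson, 1998).

*Proof.* Put $v(x)=(\phi_a(x))_{a\in G}$. By (R1), each $\lambda_a$ contains an independent $N(0,L^{-2})$ summand. Consider $r$ observations, and condition on everything except these summands. Given the earlier responses, $y_i$ is normal with standard deviation $\operatorname{dist}(v(x_i),V)/L$, where $V$ is the span of the earlier rows.

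A normal variable $y$ with standard deviation $\varsigma$ has $Ee^{-y^2}\le1\wedge\varsigma^{-1}$. Integrating the observations in reverse order, it therefore suffices to prove

$$E\{1\wedge L/\operatorname{dist}(v,V)\}\le CLN^{-\kappa_p}\qquad\text{whenever }\dim V\le N/2.\tag{6}$$

Let $Q$ be the orthogonal projection onto $V^\perp$. The squared distance is $v^TQv$, and $\operatorname{tr}Q\ge N/2$.

*Off-diagonal terms.* By (R1) and (R2), no $\bar a$ is covered by three others. A product of four coordinates of $v$ thus has mean zero if some index occurs exactly once. Also $Ev_a^2v_b^2\le2^{o_{ab}}$. Hence

$$E\Big(\sum_{a\ne b}Q_{ab}v_av_b\Big)^2\le2\cdot2^{L/4}N\le2N^{5/4}.\tag{7}$$

*Diagonal terms.* Write $v_a=h_a\tilde v_a$, where $h_a$ collects the factors from $H$. Fix $0<\zeta\le1$ and put $c_a=Q_{aa}1\{h_a^2\ge\zeta\}$. By Markov's inequality, $\mu:=\sum_ac_a\ge N/4$ except with probability $2\max_aP(h_a^2<\zeta)$. Condition on values of the inputs in $H$ for which $\mu\ge N/4$, and let $Y_a=c_a\tilde v_a^2$.

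Let $\Gamma_a$ be the set of effects in $G$ that share an input outside $H$ with $a$, including $a$ itself. Then $Y_a$ is independent of $(Y_b)_{b\notin\Gamma_a}$, and

$$\sum_{b\in\Gamma_a}2^{o_{ab}}\le N/L^2+2^{1.1L}\le\Delta:=2N/L^2.$$

For $0\le z\le z_0=1/(16\Delta)$ and $F\subseteq G$, put $M(F)=E\exp(-z\sum_{b\in F}Y_b)$. We claim that $M(F\cup\{a\})\ge(1-2z)M(F)$. Indeed, by induction on $|F|$,

$$M(F)-M(F\cup\{a\})\le zM(F\setminus\Gamma_a)\le z(1-2z)^{-\Delta}M(F)\le2zM(F).$$

In particular, $M(G\setminus(\Gamma_a\cup\Gamma_b))\le2M(G)$. With $Y=\sum_aY_a$, applying $e^{-u}\ge1-u$ to the terms in $\Gamma_a$ gives

$$E[Y_ae^{-zY}]\ge c_aM(G\setminus\Gamma_a)-z\sum_{b\in\Gamma_a}E[Y_aY_b]\,M(G\setminus(\Gamma_a\cup\Gamma_b))\ge\tfrac78c_aM(G).$$

Summing over $a$ and integrating in $z$ yields $Ee^{-z_0Y}\le e^{-7z_0\mu/8}$. Therefore $P(Y\le\mu/2)\le e^{-cL^2}$. Outside this event, the diagonal part of $v^TQv$ is at least $\zeta N/8$.

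Together with (7) and Chebyshev's inequality, this bounds the left side of (6) by

$$4L(\zeta N)^{-1/2}+2\max_aP(h_a^2<\zeta)+e^{-cL^2}+C\zeta^{-2}N^{-3/4}.$$

For $p=0$ we have $h_a=1$, and we take $\zeta=1$. For $p=7$, (A2) gives $P(h_a^2<\zeta)\le C\zeta^{1/14}$, and we take $\zeta=N^{-1/4}$. ∎

Let $\mathcal Y=\{\sum_iy_i^2\le M_0n\}$, where $M_0=\|f_0\|_2^2+\theta_0^2+1$. Then $P_0(\mathcal Y)\to1$. Given $\mathcal Y$, exchangeability and Markov's inequality show that $\sum_{i\le r}y_i^2\le2M_0r$ with probability at least $1/2$. Consequently

$$P_{f,\theta}(\mathcal Y)\le2e^{2M_0r}\,\Psi_\theta(f)^r\qquad(r\le n).\tag{8}$$

**Lemma 5.** *Let $r$ be a sequence of integers with $\Lambda/r\to\varrho\in(0,\infty)$, and let $I\subseteq[1+\epsilon,\infty)$ be a fixed interval. Uniformly in $\theta\ge0$,*

$$E[\Psi_\theta(f)^r;\ U/t\in I]\le Z\exp\{A(\sup_IJ_\varrho+o(1))\}.$$

*Proof.* Fix $w$ with $U/t\in I$. Chernoff's bound gives $e^L/2\le|S'|\le2e^L$ outside probability $2\exp(-e^L/8)$. Sum Lemma 3 over this range. Outside a further probability $\exp(-e^L/2)$, there is a $0$-regular subset of size at least $e^L/8$.

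Apply Lemma 4, with $r$ replaced by $\lfloor N/2\rfloor$ if that is smaller, which is allowed because $\Psi_\theta\le1$. We obtain

$$E[\Psi_\theta(f)^r\mid w]\le4\exp(-e^L/8)+(CLe^{-L/2})^r.$$

Since $e^L\ge\Lambda^{1+\epsilon}$, the first term is at most $Ze^{-At}$. So is the second when $U>t^3$. For $U\le t^3$, the second term equals $\exp\{-(1+o(1))AU/(2\varrho t)\}$. Split this range of $U$ into unit intervals and apply Lemma 1(a) to each. ∎

### A.3 Proof of Theorem 1(b)

We have $J_\rho(e)=1-e/(2\rho)>0$. Choose $\epsilon<J_\rho(e)$. By Lemmas 1(a) and 2(b), the event $U\le(1+\epsilon)t$ is negligible.

Apply Lemma 5 with $r=\lfloor\Lambda\rfloor$ and $\theta=0$. Since $\sup J_1=\log(2/e)<-1/4$, Markov's inequality gives

$$\Pi\big(\Psi_0(f)>A^{-1/4},\ U>(1+\epsilon)t\big)\le A^{r/4}Ze^{A\{\log(2/e)+o(1)\}}\le Z.$$

This is negligible by Lemma 2(b), which proves the first claim.

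Now let $1+\epsilon<\ell<\ell'<2\rho$. Then

$$\mathbb P\big(\mathcal Y,\ (1+\epsilon)t\le U\le\ell t\big)\le Ze^{A\{J_\rho(\ell)+o(1)\}}.$$

For finite $\rho$, this follows from (8) and Lemma 5 with $r=n$. For $\rho=\infty$, it follows from Lemma 1(a). As $J_\rho(\ell')>J_\rho(\ell)$, Lemma 2(b) shows that $U>\ell t$ with high posterior probability.

Given such $w$, the event $|S|<\Lambda^\ell/2$ has prior probability at most $\exp(-\Lambda^\ell/8)$, which is negligible. Finally, $\Lambda\ge n$ and $\ell<2\rho$ was arbitrary. ∎

### A.4 Proof of Theorems 1(a) and 2

Take $\epsilon=10^{-4}$. Here $\Lambda\le2n$ and $t\asymp\log n$. Unless stated otherwise, we use (1) with the bound $R_n\ge A^{-C}Z$ from Lemma 2(a).

**Step 1: the range of $U$.** The event $U<0.9t$ is negligible by Lemma 1(a). Choose $\varrho\in(\rho,e/2)$ and put $r=\lfloor\Lambda/\varrho\rfloor\le n$. Since

$$\sup_\ell J_\varrho(\ell)=\log(2\varrho/e)<0,$$

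(8) and Lemma 5 show that $U>(1+\epsilon)t$ is negligible. From now on, $0.9t\le L=U\le(1+\epsilon)t$.

**Step 2: a preliminary size bound.** The event $|S'|>e^{2L}$ has conditional probability at most $\exp(-e^{2L})$, which is negligible. Consider $|S'|=s\in(s_0,e^{2L}]$, so that $e^L/s\le\eta^{-3}$.

By Lemmas 3 and 1(b), the case with no $7$-regular subset of size at least $s/4$ has probability at most $A^CZ(C\eta^{1/2})^s$. Otherwise, (8) and Lemma 4 with $r=n\wedge\lfloor s/8\rfloor$ bound the conditional probability of $\mathcal Y$ by $\Lambda^{-r/60}$.

- Each $s\le8n$ then contributes at most $A^CZ(C\eta^{-3}\Lambda^{-1/500})^s$, by (2).
- All $s>8n$ together contribute at most $Z\exp(2\epsilon A-A/120)$, by Lemma 1(a).

The sum of these bounds is negligible, so we may assume $|S'|\le s_0$. Since $s_0t=o(\eta\Lambda)$, (3) and Lemma 1(b) allow us to restrict further to

$$\mathcal R=\mathcal H^c\cap\{|U-t|\le1\}\cap\{|S'|\le s_0\}.$$

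On $\mathcal R$ we have $\max D_m\le\eta$, $S=S'$ and $W=e^U\asymp\Lambda$.

**Step 3: a sieve.** On $\mathcal R$, with $s=|S|$, we may assume

$$\max_{k\in S,\,m}k_m\le A^2,\qquad\sum_{k\in S}\{|\bar k|+\log(2+|\lambda_k|)\}\le st^2,\qquad n^{-2}\le\theta^2\le e^{st^2}.\tag{9}$$

Indeed, the first condition fails with probability at most

$$C\Lambda d\sum_{j>A^2}\{\alpha/(1+\alpha)\}^j\le e^{-cA^2}.$$

For the second, use (2), $\sum_kw_ke^{|\bar k|}\le W^3$, $E|\lambda_k|<\infty$ and Markov's inequality. The failure probability at size $s$ is at most $Ze^{Cst-st^2}$. For the third, (3) and the inverse-gamma tails give $Ze^{Cst}(e^{-cn^2}+e^{-cst^2})$. These bounds remain negligible after summing over $1\le s\le s_0$.

There are at most $e^{Cst^3}$ supports of size $s$ that satisfy (9), since each is described by a word of length at most $st^2+s$ over $O(dA^2)$ letters. Round the coefficients towards zero to multiples of $n^{-3}$. For each support, the number of resulting vectors is at most

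$$e^{2st^2}\Big\{\sum_{j\in\mathbb Z}(2+|j|n^{-3})^{-2}\Big\}^s\le e^{Cst^2}.$$

Rounding $\log\theta$ to multiples of $1/n$ then gives a Hellinger net of radius $C/n$ and size at most $e^{Cst^3}$.

**Step 4: tests.** We use the Le Cam–Birgé tests (Ghosal and van der Vaart, 2017, Appendix D). For densities $p_0,p_1$ at Hellinger distance $h$, there is a test of $p_0$ against the ball of radius $h/2$ about $p_1$ with both errors at most $e^{-cnh^2}$.

Combine these tests over all $s$ and all net points with $h^2\ge st^4/(4n)$. The type I error is at most $\sum_se^{Cst^3-cst^4}\to0$. By (3), acceptance together with $d_H^2>|S|t^4/n$ has $\mathbb P$-probability at most $Z\sum_se^{Cst-cst^4}$ on the sieve. So, with high posterior probability,

$$d_H^2\le|S|t^4/n.\tag{10}$$

As $s_0t^4/n\to0$, this proves consistency. In particular, we may assume $\theta\le2\theta_0$.

Let $u_k=(\phi_k(x_i))_{i\le n}$. For each support $F$ in the sieve, project $(y_i-f_0(x_i))_i$ onto the span of $\{u_k:k\in F\cup S_0\}$. Reject if some projection has squared length above $|F|t^4$. Chi-square tail bounds give the same error estimates as before. We may therefore also assume

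$$\sum_i\{f(x_i)-f_0(x_i)\}^2\le4|S|t^4.\tag{11}$$

**Step 5: few effects lie near any small subspace.** For $\mathbf i=(i_1,\dots,i_4)$, define

$$\xi_m=\sum_{j\ge1}w_{j,m}\prod_{l=1}^4\phi_j(x_{i_l,m}),\qquad T_{\mathbf i}=\sum_{k\ne0}w_k\prod_{l=1}^4\phi_k(x_{i_l})=\prod_m(1+\xi_m)-1.$$

Given $w$, the $\xi_m$ are independent. Their means $\bar\xi_m$ are zero if some index in $\mathbf i$ occurs exactly once, $D_m$ if there are two distinct pairs, and at most $3D_m/2$ if all indices agree. In each case $|\xi_m-\bar\xi_m|\le4D_m$.

Let $z=\eta\Lambda$. For $D_m\le\eta$,

$$E[e^{\pm z(\xi_m-\bar\xi_m)}\mid w]\le\cosh(4zD_m)\le\tfrac12\{(1+D_m)^{8z}+(1+D_m)^{-8z}\}.$$

Moreover, $\frac12\{g(\Lambda-8z)+g(\Lambda+8z)\}\le g(\Lambda)e^{C\alpha\eta^2}$. The tangent inequality, (5) and Markov's inequality give

$$\widetilde{\mathbb P}\Big(\max_mD_m\le\eta,\ \Big|\sum_m(\xi_m-\bar\xi_m)\Big|>\eta^{1/2}\Big)\le A^CZ\exp(C\eta^2A-\eta^{3/2}\Lambda).$$

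By (3), these events are negligible simultaneously for all $n^4$ choices of $\mathbf i$.

On $\mathcal R$ we have $\sum D_m=t+O(1)$ and $\sum\xi_m^2=O(\eta t)$. In the three cases above, we may thus assume that $|T_{\mathbf i}|$ is at most $C\eta^{1/2}$, $C\Lambda$ and $C\Lambda^{3/2}$, respectively.

Let $P$ be the orthogonal projection onto any subspace $V\subseteq\mathbb R^n$ of dimension at most $s\le s_0$. Since $(\sum_{i,j}|P_{ij}|)^2\le n^2s$,

$$\sum_{k\ne0}w_k|Pu_k|^4=\sum_{\mathbf i}P_{i_1i_2}P_{i_3i_4}T_{\mathbf i}\le C(\eta^{1/2}n^2s+\Lambda s^2+\Lambda^{3/2}s)\le C\eta^{1/2}n^2s.$$

Hence the nonconstant effects with $|Pu_k|^2>n/4$ have total weight at most $C\eta^{1/2}s$.

Next, if $|\bar k|\le2.3\log n$, then $\int\phi_k^4\le n^{0.94}$. The lower-tail inequality for nonnegative summands gives $P(|u_k|^2<n/2)\le\exp(-n^{0.06}/8)$. There are $e^{O(t^2)}$ such indices with entries at most $A^2$, so we may assume $|u_k|^2\ge n/2$ for all of them. Effects of higher order have total weight at most

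$$2^{-2.3\log n}\prod_m(1+2D_m)\le n^{-1.59}W^2\le C\Lambda n^{-0.59}.$$

Put $\psi(k,V)=1\wedge t^2/\operatorname{dist}(u_k,V)$. For any set $\mathcal K$ of nonzero indices with entries at most $A^2$, we conclude that

$$\sum_{k\in\mathcal K}w_k\psi(k,V)\le C\Big(\frac{t^2}{\sqrt n}\sum_{k\in\mathcal K}w_k+\eta^{1/2}s+\Lambda n^{-0.59}\Big).\tag{12}$$

**Step 6: the number of active effects.** Write $S=\{0,k_1,\dots,k_s\}$ with $s\ge1$, and let $V_l$ be the span of $u_{k_1},\dots,u_{k_{l-1}}$. For a standard Gaussian vector $X$, any matrix $B$ and any shift $b$,

$$Ee^{-|BX+b|^2/2}\le\det(I+B^TB)^{-1/2}.$$

Apply this to the matrix with columns $t^{-2}\sigma_{k_l}u_{k_l}$. By Gram–Schmidt, the determinant is at least $\prod_l\{1+t^{-4}\sigma_{k_l}^2\operatorname{dist}^2(u_{k_l},V_l)\}$. Since $E\sigma_k^{-1}<\infty$, Markov's inequality bounds the prior probability of (11), given $S$ and the design, by $C^s\prod_l\psi(k_l,V_l)$. This holds for every ordering of the effects.

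By (2), given $w$ and the design, the probability of $|S|=s+1$ together with (9) and (11) is at most

$$e^{-W}\frac{C^s}{s!}\sum_{k_1,\dots,k_s}\prod_{l=1}^sw_{k_l}\psi(k_l,V_l),\tag{13}$$

where the sum runs over ordered supports in the sieve.

Sum over $k_s,\dots,k_1$ using (12), and then integrate using Lemma 1(b). The result is at most

$$A^CZ\Big(\frac{CtA}{s\sqrt n}+C\eta^{1/2}\Big)^s.$$

For a large constant $C_1$, the sum of these bounds over $s\ge C_1(1+A/\sqrt n)t$ is negligible. This proves the upper bound in Theorem 2(a). Together with (10), it proves Theorem 1(a).

For the lower bound, put $s_-=A/(\sqrt n\log^4n)$. We may assume $s_-\ge1$, since the intercept is always active. Then $s_1=\lfloor\Lambda/(t\sqrt n)\rfloor\ge ct^2$, and Lemma 2(a) gives $R_n\ge Ze^{s_1}$ with probability tending to one. On the other hand, (3) gives

$$\mathbb P(\mathcal R,\ |S|\le s_-)\le Ze^{Cs_-t}=Ze^{o(s_1)}.$$

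By (1), this completes the proof of Theorem 2(a).

**Step 7: the form of the active effects.** We may now assume $s\ge s_--1\to\infty$. In an ordering $k_1,\dots,k_s$, call $k_l$ *exceptional* if at least one of the following holds:

- Its order is outside $(1\pm\delta)\log A$.
- It uses one of the first $d_0$ inputs.
- It shares an input with an earlier effect.

By (9), the earlier effects use at most $s_0t^2$ inputs. On $\mathcal H^c$, the $D_m$ of these inputs sum to at most $\eta$, as do those of the first $d_0$ inputs. Under the distribution $w_k/W$, the order is a sum of independent Bernoulli variables with total mean $(1+o(1))\log A$. So the exceptional choices of $k_l$ have total weight at most $W(2\eta+2e^{-ct})$.

After division by $s$, the right side of (12) is therefore at most $\Lambda^{-c}$ for exceptional choices, and at most $Ct^5$ for unrestricted choices.

Suppose that more than $\delta s$ effects violate the description in Theorem 2(b). Each of them is exceptional in any given ordering or in its reverse. Thus at least half of all orderings have at least $\delta s/2$ exceptional positions. Restrict (13) to these orderings, at the cost of a factor two, and sum over the at most $2^s$ patterns of exceptional positions. The resulting probability is at most

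$$A^CZ\,(Ct^5)^s\Lambda^{-c\delta s/2}.$$

Its sum over $s\ge s_--1$ is negligible, which proves Theorem 2(b). ∎
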